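# Learning causal networks with quantum common causes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sample complexity of learning a distribution on $n$ discrete variables that is generated by a causal network with hidden common causes. Each hidden cause affects two variables. It may be a classical random variable or an entangled quantum state of any dimension. Published bounds for such networks are exponential in the size of the largest confounded component, which can be $n$, even when all causes are classical.

Our main result is that networks of bounded degree with quantum causes can be learned to total variation distance $\epsilon$ from $(n/\epsilon^2)\cdot(n/\epsilon)^{O(1/\log\log(n/\epsilon))}$ samples, without knowledge of the graph. This is optimal up to the constant in the exponent. Entangled states cannot in general be replaced by small ones, so the proof instead compresses a tensor network with complex entries.

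We also treat graphs of unbounded degree $d$. Over a fixed alphabet, $2^{O(d^3)}\mathrm{poly}(n/\epsilon)$ samples suffice for quantum causes and $2^{O(d)}\mathrm{poly}(n/\epsilon)$ for classical ones. A matching lower bound shows that classical networks are learnable from polynomially many samples exactly when $d=O(\log n)$.

## 1 Introduction

This paper asks how many samples are needed to learn the joint distribution of observed variables that are linked by hidden common causes of unrestricted size.

A *causal graph* $G$ on $V=[n]$ consists of a directed acyclic graph, with parent sets $\mathrm{pa}(v)$, and a simple undirected graph $H=(V,E)$ whose edges are the hidden causes. This is the usual semi-Markovian setting. The *degree* of $G$ is the largest of the numbers $|\mathrm{pa}(v)|$ and $\deg_H(v)$. The connected components of $H$ are called *c-components*. Each vertex $v$ carries an observed variable with values in $[K]$.

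A *quantum model* on $G$ places a finite-dimensional bipartite state $\omega_e$ on each $e\in E$, and gives one part to each endpoint. For each $z\in[K]^{\mathrm{pa}(v)}$, vertex $v$ has a measurement on the parts it holds, that is, positive semidefinite operators $(M_v^{a|z})_{a\in[K]}$ that sum to the identity. Writing $M_v^y=M_v^{y_v|y_{\mathrm{pa}(v)}}$, the observed distribution is
$$P(y)=\operatorname{tr}\Big[\Big(\bigotimes_{e}\omega_e\Big)\Big(\bigotimes_v M_v^y\Big)\Big],\qquad y\in[K]^n .$$
Let $\mathcal Q(G)$ be the closure of the set of these distributions, with no bound on the dimensions. By truncation, it also contains the distributions produced by infinite-dimensional states.

To *learn* a class to accuracy $\epsilon$ is to draw independent samples from an unknown member $P$ and output $\hat P$ such that $d_{TV}(P,\hat P)\le\epsilon$ with probability at least $9/10$. Throughout, $K\ge2$, $d\ge1$ and $\epsilon\le1/10$. Our results concern sample complexity; the learners are not computationally efficient.

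### 1.1 Motivation, examples, and earlier work

A fully observed Bayesian network of bounded in-degree has $O(n)$ parameters and is learnable from $\tilde O(n/\epsilon^2)$ samples. One would like sparsity to help in the same way when there are hidden causes, without having to assume anything about their nature. Parameter counting does not give this, because even a sparse graph can have a c-component of size $n$ and a model of exponential dimension.

**Examples.** If all states and measurements are diagonal, we obtain a *classical model*. The hidden causes are then independent random variables $U_e$, and $v$ draws $y_v$ with probability $k_v^y(U)=k_v(y_v\mid y_{\mathrm{pa}(v)},(U_e)_{e\ni v})$. We write $\mathcal C(G)\subseteq\mathcal Q(G)$ for the closure of the resulting class. Approximation by step functions shows that it includes models whose hidden variables live on arbitrary probability spaces.

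A Bell experiment is a quantum model on four vertices: two settings, and two outcomes joined by an edge of $H$. Larger graphs describe chains of entanglement swapping and other quantum networks (Fritz, 2012; Henson, Lal and Pusey, 2014; Tavakoli et al., 2022). Learning $\mathcal Q(G)$ means learning the behavior of such a network without trusting any description of its devices.

Both classes obey the conditional independences implied by $G$. These alone do not make learning possible (see Appendix A):

**Observation 1.** *Let $K=4$, let $H$ be a path, and let there be no directed edges. Learning all distributions that satisfy the conditional independences implied by $G$, to accuracy $1/10$, requires more than $2^{n-1}$ samples.*

**Earlier work.** Finite-sample results for semi-Markovian models use the factorization into c-components of Tian and Pearl (2002), and pay exponentially in the largest component size $k$. Acharya et al. (2018) learn causal models from experiments when $k$ is bounded. Bhattacharyya et al. (2020) learn an identifiable single-variable intervention from $\tilde O(K^{2kd}n/(\alpha^k\epsilon^2))$ observations, where $\alpha$ is a positivity parameter. Bhattacharyya et al. (2021) extend this to several variables, and pose the problem of improving the dependence on $k$ and $d$. Classical hidden variables can always be taken finite (Rosset, Gisin and Wolfe, 2018; Fraser, 2019), but the bounds on their cardinality are again exponential.

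Quantum causes present a further obstacle. Coladangelo (2020) gives a fixed two-player game in which coming within $\epsilon$ of the optimal value requires dimension $2^{\Omega(\epsilon^{-1/8})}$. So shrinking the states and counting their parameters cannot give polynomial bounds, even on four vertices. Results on learning quantum states and shallow circuits (Aaronson, 2007; Huang et al., 2024) depend on the number of qubits, which is unbounded here.

### 1.2 Results and techniques

We start with bounds that hold for every graph.

**Theorem 2 (Arbitrary graphs).** *Let $G$ have degree at most $d$.*

*(a) $\mathcal Q(G)$ can be learned to accuracy $\epsilon$ from $K^{O(d^3)}n^5\epsilon^{-6}\log(n/\epsilon)$ samples.*

*(b) $\mathcal C(G)$ can be learned to accuracy $\epsilon$ from $K^{O(d)}n^5\epsilon^{-6}$ samples.*

*The implied constants are absolute.*

The following lower bounds use only classical causes, and hold even when $G$ is known.

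**Theorem 3 (Lower bounds).**

*(a) For every $G$ of degree $d$, learning $\mathcal C(G)$ to accuracy $1/10$ requires more than $K^d/2$ samples.*

*(b) Let $K\ge4$, let $n$ be sufficiently large, and let $2^{-n}\le\epsilon\le1/80$. For some $G$ of degree at most $3$, learning $\mathcal C(G)$ to accuracy $\epsilon$ requires $(n/\epsilon^2)\cdot(n/\epsilon)^{\Omega(1/\log\log(n/\epsilon))}$ samples.*

Theorems 2(b) and 3(a) give a dichotomy. For fixed $K$ and any family of graphs, $\mathcal C(G)$ is learnable from $\mathrm{poly}(n/\epsilon)$ samples if and only if the degree is $O(\log n)$.

**Learning quantum networks from almost linearly many samples.** Our main result matches Theorem 3(b) for the whole quantum class.

**Theorem 4 (Bounded degree).** *Fix $d$ and $K$. The union of the classes $\mathcal Q(G)$, over all $G$ on $[n]$ of degree at most $d$, can be learned to accuracy $\epsilon$ from*
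$$\frac{n}{\epsilon^2}\cdot\Big(\frac n\epsilon\Big)^{O(1/\log\log(n/\epsilon))}$$
*samples.*

The proof writes $P$ as a tensor network whose tensors have bounded Euclidean norm, whatever the dimensions. For a single source, dimension-free vector representations go back to Tsirelson (1987); see also Shi and Zhu (2008).

We then shrink the edges one at a time. The standard method keeps the largest $r$ singular values, as for matrix product states (Verstraete and Cirac, 2006). Here that gives error about $r^{-1/2}$, which is too large for an almost linear bound. We instead keep the large singular values and *reweight* the small ones. The weights are chosen so that the error, seen from distance $m$, is about $r^{-m/2}$. This step is a Carathéodory-type argument, like the moment matching used to cover mixtures (Ghosal and van der Vaart, 2001).

After one such step the network need not describe any quantum model, and its value need not be nonnegative. The rest of the network could therefore amplify later errors. We isolate a bound on partial contractions that rules this out, and show that it survives all the steps.

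**Learning interventions.** In Section 5 we use the same cover to learn identifiable single-variable interventions. For bounded degree, the factor $K^{2kd}/\alpha^k$ of Bhattacharyya et al. (2020) becomes $\alpha^{-1}(n/(\alpha\epsilon))^{o(1)}$, and the hidden causes may be quantum.

## 2 Preliminaries

**Covers.** An *$\epsilon$-cover* of a class is a subset that contains a point within total variation distance $\epsilon$ of each member. We use the following standard result (Yatracos, 1985; Devroye and Lugosi, 2001, Chapter 6).

**Fact 5.** *Given $L\ge2$ distributions and $O(\epsilon^{-2}\log L)$ samples from any $P$, one can select a distribution in the list whose distance from $P$ is at most $3\,\mathrm{opt}+\epsilon$ with probability at least $9/10$. Here $\mathrm{opt}$ is the least total variation distance from $P$ to the list.*

It therefore suffices to construct small covers. Suppose that every distribution of a finite-dimensional model is within $\ell_1$-distance $\epsilon$ of one of $L$ functions $[K]^n\to\mathbb C$. Choose one such distribution near each function, when one exists. This gives an $\epsilon$-cover of size at most $L$, which also covers the closure.

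**Notation.** Distances and neighborhoods refer to $H$. For $S\subseteq V$, the set $\Gamma(S)$ consists of $S$ and its neighbors, and $\partial S$ is the set of edges with exactly one endpoint in $S$. An edge is identified with its set of endpoints. Put
$$\kappa=K^{d+1}.$$

For a model and $W\subseteq V$, define $Q_W(y)$ like $P(y)$, but with $M_v^y$ replaced by the identity for $v\notin W$. Then $0\le Q_W\le1$. Summing over $y_v$, $v\in W$, in reverse topological order gives
$$\sum_{y\in[K]^n}Q_W(y)=K^{n-|W|}.\tag{1}$$

**Networks.** A *network* on $G$ has a finite index set $I_e$ for each $e\in E$. It also has a complex tensor $T_v^a$, indexed by $\prod_{e\ni v}I_e$, for each vertex $v$ and each of the at most $\kappa$ assignments $a$ to $\{v\}\cup\mathrm{pa}(v)$. We write $T_v^y$ for the tensor selected by $y\in[K]^n$. The symbol $\|\cdot\|$ denotes the Euclidean (Frobenius) norm, and $\|T_v\|^2=\sum_a\|T_v^a\|^2$.

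For $W\subseteq V$, the *contraction* $T_W^y$ is obtained by multiplying the entries of $T_v^y$, $v\in W$, and summing over the indices of edges inside $W$. It is a tensor with one index for each edge of $\partial W$. We set $T_\emptyset^y=1$. The *value* of the network is $Z(y)=T_V^y$.

For disjoint $U$ and $W$, the tensor $T_{U\cup W}^y$ is a matrix product of reshapings of $T_U^y$ and $T_W^y$. Hence
$$\|T_{U\cup W}^y\|\le\|T_U^y\|\,\|T_W^y\|.\tag{2}$$
The same bound holds when either factor is replaced by any tensor of the same shape.

The quantity
$$\Phi(S)=\sum_{y\in[K]^n}\|T_{V\setminus S}^y\|$$
bounds how much the network can amplify an error made inside $S$. We call a network *$(c,A)$-tame* if $\|T_v\|\le\kappa$ for every $v$, and $\Phi(S)\le cA^{|S|}$ for every $S\subseteq V$.

**Lemma 6.** *The distribution of any quantum model on a graph of degree at most $d$ is the value of a $(1,\kappa)$-tame network with $\|T_v^a\|\le1$ for all $v$ and $a$.*

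**Proof.** Purify each $\omega_e$, giving the extra system to one endpoint, which ignores it. In Schmidt bases the state is $\sum_i\sqrt{p_{e,i}}\,|i\rangle|i\rangle$, and we may compress the measurements to the spans of these bases. Let $\rho_e=\mathrm{diag}(p_{e,i})$ and $\rho_v=\bigotimes_{e\ni v}\rho_e$.

Let $I_e$ be the set of pairs $(i_e,j_e)$. Define $T_v^y$ to be the matrix $\rho_v^{1/4}M_v^y\rho_v^{1/4}$, with rows $(i_e)_{e\ni v}$ and columns $(j_e)_{e\ni v}$. Each endpoint of $e$ contributes the factor $(p_{e,i_e}p_{e,j_e})^{1/4}$, so
$$Z(y)=\sum_{i,j}\prod_e\sqrt{p_{e,i_e}p_{e,j_e}}\ \prod_v\big\langle (i_e)_{e\ni v}\big|M_v^y\big|(j_e)_{e\ni v}\big\rangle=P(y).$$

Fix $W$. Let $\psi$ be the product of the pure states on edges inside $W$, and let $\rho=\bigotimes_{e\in\partial W}\rho_e$. The same calculation gives $T_W^y=\rho^{1/4}X\rho^{1/4}$, where
$$X=(\langle\psi|\otimes\mathrm{Id})\Big(\bigotimes_{v\in W}M_v^y\Big)(|\psi\rangle\otimes\mathrm{Id}).$$
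Let $W^\circ$ be the set of vertices of $W$ with no neighbor outside $W$. Bounding the measurement operators at $W\setminus W^\circ$ by the identity gives $0\preceq X\preceq Q_{W^\circ}(y)\,\mathrm{Id}$. Since $\operatorname{tr}\rho=1$,
$$\|T_W^y\|^2=\operatorname{tr}(\rho^{1/2}X\rho^{1/2}X)\le Q_{W^\circ}(y)^2 .$$
Taking $W=\{v\}$ gives $\|T_v^y\|\le1$. For $W=V\setminus S$ we have $W^\circ=V\setminus\Gamma(S)$, so (1) gives $\Phi(S)\le K^{|\Gamma(S)|}\le\kappa^{|S|}$. ∎

## 3 Generic bounds for any graph

We prove Theorem 2 by constructing covers and applying Fact 5. The lower bounds of Theorem 3 are proved in Appendices A and B.

### 3.1 Quantum causes

We use the greedy tensor decomposition of Frieze and Kannan (1999) and Fernandez de la Vega et al. (2005). Let $\|D\|_{\rm inj}$ be the maximum of $|\langle D,\bigotimes_e x_e\rangle|$ over unit vectors $x_e$.

**Proof of Theorem 2(a).** Take the network of Lemma 6, and set
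$$\gamma=\frac{\epsilon}{2n}(4\kappa)^{-(d+1)^2}.$$

*Constructing the list.* Start with the residual $T_v^a$. While its injective norm exceeds $\gamma$, subtract its projection onto a maximizing product of unit vectors. Each step lowers the squared Euclidean norm by more than $\gamma^2$. Thus $T_v^a$ is a sum of at most $\gamma^{-2}$ terms $c\bigotimes_e x_e$ with $|c|\le1$, plus a residual of norm at most $1$ and injective norm at most $\gamma$.

On any edge, the real and imaginary parts of all the vectors used span a real space of dimension at most $R=\lceil4\kappa\gamma^{-2}\rceil$. A real orthogonal change of basis, applied at both ends of the edge, preserves the value and all norms. We may therefore assume that these vectors are supported on the first $R$ coordinates, padding with zeros if necessary.

Round each $c$ and each $x_e$ to a fixed $\gamma^3/(d+1)$-net of the unit ball of $\mathbb C$ or $\mathbb C^R$. This changes each sum by at most $\gamma$ in norm. Call the rounded sum $\tilde T_v^a$. Then $D_v^a=\tilde T_v^a-T_v^a$ satisfies
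$$\|D_v^a\|\le2,\qquad\|D_v^a\|_{\rm inj}\le2\gamma .$$
The value $\tilde Z$ of the new network belongs to a fixed list, whose size has logarithm
$$O\big(n\kappa\gamma^{-2}dR\log(d/\gamma)\big)=K^{O(d^3)}n^5\epsilon^{-4}\log(n/\epsilon).$$

*Bounding the error.* By multilinearity, $\tilde Z-Z=\sum_{F\neq\emptyset}Z_F$, where $Z_F$ uses $D_v$ at the vertices of $F$ and $T_v$ elsewhere. Fix $F$ and $y$, and call these tensors $X_v$.

Choose a maximal $J\subseteq F$ for which the sets $\Gamma(v)$, $v\in J$, are disjoint. Put $S=\Gamma(\Gamma(J))$. Then $F\subseteq S$ and $|S|\le(d+1)^2|J|$.

Let $v\in J$. For each neighbor $w$, form a nonnegative tensor $\bar X_w$ by taking the Euclidean norm of $X_w$ along the index of the edge $vw$. Then $\|\bar X_w\|=\|X_w\|\le2$. In the contraction over $\Gamma(v)$, sum first over the edges at $v$. This shows that each entry is at most $2\gamma$ times the corresponding entry of the contraction of the $\bar X_w$ in absolute value. By (2), the contraction over $\Gamma(v)$ has norm at most $\gamma2^{|\Gamma(v)|}$.

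Applying (2) to these groups, to the other vertices of $S$, and to $V\setminus S$ gives
$$\|Z_F\|_1\le\gamma^{|J|}2^{|S|}\Phi(S)\le\gamma^{|J|}(2\kappa)^{|S|}.$$
Each $J$ arises from at most $2^{|S|}$ sets $F$. Therefore
$$\|\tilde Z-Z\|_1\le\sum_{J\ne\emptyset}\Big(\frac{\epsilon}{2n}\Big)^{|J|}\le e^{\epsilon/2}-1\le\epsilon.\qquad∎$$

### 3.2 Classical causes

In the classical case every step can stay within the class of models, which improves the dependence on $d$.

**Proof of Theorem 2(b).** Replace the law of one $U_e$ by the empirical law of $R$ independent draws. The new probability of $y$ is an average of $R$ independent terms, each with mean $P(y)$ and range $[0,Q_{V\setminus e}(y)]$. By (1), the expected $\ell_1$ change is at most $K^2/\sqrt R$. Take $R=\lceil(ndK^2/\epsilon)^2\rceil$, and fix good draws for the at most $nd/2$ edges in turn. At a total $\ell_1$ cost of at most $\epsilon/2$, every hidden variable becomes uniform on $[R]$.

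For a function $f$ of $(U_e)_{e\ni v}$, let $\|f\|_\square=\max_B|\mathbb E[f\mathbf 1_B]|$, where $B$ ranges over the at most $2^{Rd}$ product sets. By multilinearity, this also bounds $|\mathbb E[f\prod_e g_e(U_e)]|$ for all $g_e:[R]\to[0,1]$.

Let $\gamma=\epsilon/(2n\kappa)$. If $\|f\|_\square>\gamma$, then subtracting a suitable $\pm\gamma\mathbf 1_B$ lowers $\mathbb E f^2$ by at least $\gamma^2$. So each mechanism $k_v^a$ is within $\gamma$, in this norm, of a sum of at most $\gamma^{-2}$ such terms. Call the list of these sums, over all $v$ and $a$, the *signature* of the model. The binary logarithm of the number of signatures is at most
$$n\kappa\gamma^{-2}(Rd+2)=K^{O(d)}n^5\epsilon^{-4}.$$

Given two models with the same signature, pass from one to the other by exchanging mechanisms one vertex at a time. At the step for $v$, condition on the hidden variables not incident to $v$. Each neighbor's factor is then a $[0,1]$-valued function of a single $U_e$, because $H$ is simple. The probability of $y$ therefore changes by at most $2\gamma\,Q_{V\setminus\Gamma(v)}(y)$, computed in the current model. By (1), the total $\ell_1$ change is at most $2n\gamma\kappa=\epsilon$.

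Thus two original models that lead to the same signature are within $2\epsilon$ in $\ell_1$. One representative for each signature gives an $\epsilon$-cover. ∎

## 4 Learning bounded-degree networks from almost linearly many samples

Let $b(m)$ be the largest number of vertices within distance $m$ of a single vertex of $H$. Theorem 4 will follow from the next result.

**Theorem 7 (Cover for quantum networks).** *There is a constant $C=C(d,K)$ such that, for every $G$ of degree at most $d$ and every integer $m\ge1$, the class $\mathcal Q(G)$ has an $\epsilon$-cover whose size has logarithm at most*
$$n\cdot C^{\,b(m)}\,(n/\epsilon)^{2d/m}\log(n/\epsilon).$$

We first shrink the index set of one edge, then those of a matching, and finally those of the whole graph. Fix $m$ and write $b=b(m)$.

### 4.1 Shrinking one edge

Write $s_1(B)\ge s_2(B)\ge\cdots$ for the singular values of a matrix, padded with zeros. Horn's inequality (1950) states that $\prod_{j\le r}s_j(BB')\le\prod_{j\le r}s_j(B)s_j(B')$. The AM–GM inequality gives $\prod_{j\le r}s_j(B)\le(\|B\|^2/r)^{r/2}$. Together they imply
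$$s_r(B_m\cdots B_1)\le r^{-m/2}\prod_{i=1}^m\|B_i\|.\tag{3}$$

**Lemma 8.** *Consider a network with $\|T_u\|\le\kappa$ for all $u$. Let $e=\{v,w\}$ be an edge, let $U$ be the set of vertices within distance $m$ of $e$, and let $r\ge1$ be an integer. By changing only $I_e$, $T_v$ and $T_w$, one can obtain a network $\tilde T$ such that:*

*(i) $|\tilde I_e|\le3r\kappa^{|U|}$ and $\|\tilde T_v\|,\|\tilde T_w\|\le\kappa$;*

*(ii) $\|\tilde T_e^y-T_e^y\|\le2\kappa^2r^{-1/2}$ for every $y$;*

*(iii) $\|\tilde T_U^y-T_U^y\|\le2\kappa^{|U|}r^{-m/2}$ for every $y$.*

**Proof.** Arrange $T_v$ as a matrix $L_v$ whose columns are indexed by $I_e$. Its rows are indexed by the assignment $a$ together with the indices of the other edges at $v$. Define $L_w$ in the same way. Every $T_e^y$ is a submatrix of $X=L_vL_w^{\mathsf T}$. Take a singular value decomposition
$$X=\sum_j\sigma_jx_jz_j^{\mathsf T},\qquad\sum_j\sigma_j\le\|L_v\|\,\|L_w\|\le\kappa^2 .$$
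For a real vector $\tau$, let $X(\tau)=\sum_j\tau_jx_jz_j^{\mathsf T}$. Let $D^y(\tau)$ be the submatrix of $X(\tau)-X$ selected by $y$, viewed as a vector with one index for each edge of $\partial e$.

Let $U_i$ be the set of vertices at distance exactly $i$ from $e$. For $1\le i\le m$, view $T_{U_i}^y$ as a matrix $B_i^y$. Its columns correspond to the edges between $U_{i-1}$ and $U_i$, and its rows to the edges between $U_i$ and $U_{i+1}$. An empty set of edges gives dimension one. With $B^y=B_m^y\cdots B_1^y$, we have $T_U^y=B^yT_e^y$. By (2) and (3),
$$s_r(B^y)\le\kappa^{|U|-2}r^{-m/2}.\tag{4}$$

Put $h=\kappa^2/r$. Call $j$ *large* if $\sigma_j>h$, and *small* otherwise. Consider the polytope of vectors $\tau$ satisfying the following conditions:

- $\tau_j=\sigma_j$ for large $j$, and $0\le\tau_j\le h$ for small $j$;
- $\sum_j\tau_j=\sum_j\sigma_j$;
- for every $y$, the vector $D^y(\tau)$ is orthogonal to the top $r-1$ right singular vectors of $B^y$ (all of them, if there are fewer).

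The polytope is bounded and contains $\sigma$, so it has an extreme point $\tau$. Both $B^y$ and $D^y$ depend only on the values of $y$ on $U$ and its parents. The last two conditions therefore amount to at most
$$1+2(r-1)\kappa^{|U|}\le2r\kappa^{|U|}$$
real affine equations. At an extreme point, at most this many coordinates lie strictly between $0$ and $h$. At most $\kappa^2/h=r$ coordinates are $h$ or larger. So $\tau$ has at most $3r\kappa^{|U|}$ nonzero coordinates.

Let $\tilde L_v$ and $\tilde L_w$ have the columns $\sqrt{\tau_j}\,x_j$ and $\sqrt{\tau_j}\,z_j$, for those $j$ with $\tau_j>0$. If there are none, use one zero column. Both matrices have squared norm $\sum_j\tau_j\le\kappa^2$, which proves (i).

The matrices $x_jz_j^{\mathsf T}$ are orthonormal, and $|\tau_j-\sigma_j|\le h$ for every $j$. Hence
$$\|D^y(\tau)\|^2\le\sum_j(\tau_j-\sigma_j)^2\le h\sum_j(\tau_j+\sigma_j)\le2\kappa^4/r,$$
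which proves (ii). Finally, the orthogonality condition gives
$$\|\tilde T_U^y-T_U^y\|=\|B^yD^y(\tau)\|\le s_r(B^y)\,\|D^y(\tau)\|.$$
Together with (4) and (ii), this proves (iii). ∎

### 4.2 Shrinking a matching

The two error bounds of Lemma 8 have different uses. Only $b|S|$ edges of a matching can be close to a given set $S$, and the weak bound (ii) is enough for these. The remaining edges may be numerous, but the strong bound (iii) applies to them.

**Lemma 9.** *Consider a $(c,A)$-tame network with $A\ge1$ and value $Z$. Let $\mathcal M\subseteq E$ be a matching, and let $0<\eta\le1$. Suppose the integer $r$ satisfies*
$$r^{1/2}\ge18\,b\,\kappa^2A^2,\qquad r^{m/2}\ge\frac{2n}{\eta}(3\kappa A)^{4b}.\tag{5}$$
*Then there is a $(2c,9\kappa A^2)$-tame network whose value $\tilde Z$ satisfies $\|\tilde Z-Z\|_1\le c\eta$. Its index sets have size at most $3r\kappa^{2b}$ on $\mathcal M$ and are unchanged elsewhere.*

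**Proof.** Let $\mathcal M=\{e_1,\dots,e_\ell\}$, where $\ell\le n/2$. Apply Lemma 8 to these edges in order, each time in the current network. All vertex norms remain at most $\kappa$. Let $\Phi_t$ denote $\Phi$ after $t$ steps, and let $U^t$ be the set $U$ used at step $t$. Then $|U^t|\le2b$, which gives the bound on the index sets.

For $S\subseteq V$, let $\bar S$ consist of $S$ and its partners in $\mathcal M$. Call $S$ *closed* if $\bar S=S$. Let $\nu_t(S)$ be the number of $s\le t$ with $U^s\cap S\ne\emptyset$, and define
$$\Psi_t(S)=c\,(1+\eta/n)^t\,A^{|S|}\,(1+1/b)^{\nu_t(S)}.$$
The edges of $\mathcal M$ are disjoint, so each vertex lies in at most $b$ of the sets $U^s$. Consequently
$$\Psi_t(S\cup S')\le(3A)^{|S'|}\,\Psi_t(S),\qquad\Psi_t(\emptyset)\le ce^{1/2}\le2c.\tag{6}$$

We prove by induction on $t$ that $\Phi_t(S)\le\Psi_t(S)$ for all closed $S$ simultaneously. For $t=0$ this is tameness. At step $t$, a closed set either contains $e_t$ or is disjoint from it, so there are three cases.

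*Case 1: $e_t\subseteq S$.* The step does not affect $T_{V\setminus S}^y$, and $\Psi_t(S)\ge\Psi_{t-1}(S)$.

*Case 2: $S$ is disjoint from $e_t$ but meets $U^t$.* The change in $T_{V\setminus S}^y$ is the contraction of the change in $T_{e_t}^y$ with the unchanged tensor $T_{V\setminus(S\cup e_t)}^y$. The set $S\cup e_t$ is closed. By (2), Lemma 8(ii), the induction hypothesis and (6),
$$\Phi_t(S)\le\Phi_{t-1}(S)+2\kappa^2r^{-1/2}\,\Phi_{t-1}(S\cup e_t)\le\big(1+18\kappa^2A^2r^{-1/2}\big)\Psi_{t-1}(S).$$
By (5), the factor is at most $1+1/b$. Since $\nu_t(S)=\nu_{t-1}(S)+1$, the right side is at most $\Psi_t(S)$.

*Case 3: $S$ is disjoint from $U^t$.* As $S$ is closed, it is also disjoint from $W=\overline{U^t}$, and $|W|\le4b$. By Lemma 8(iii) and (2), the step changes $T_W^y$ by at most $2\kappa^{4b}r^{-m/2}$ in norm. Let $\Delta^y$ be the change in $T_{V\setminus S}^y$. The set $S\cup W$ is closed, so
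$$\sum_y\|\Delta^y\|\le2\kappa^{4b}r^{-m/2}\,\Phi_{t-1}(S\cup W)\le2(3\kappa A)^{4b}r^{-m/2}\,\Psi_{t-1}(S)\le\frac\eta n\Psi_{t-1}(S).\tag{7}$$
Hence $\Phi_t(S)\le(1+\eta/n)\Psi_{t-1}(S)=\Psi_t(S)$. This completes the induction.

The empty set is always in Case 3. By (6) and (7), each step changes the value by at most $2c\eta/n$ in $\ell_1$. The total change is at most $c\eta$.

Finally, let $S$ be arbitrary. The set $\bar S\setminus S$ has at most $|S|$ vertices, so (2) and (6) give
$$\Phi_\ell(S)\le\kappa^{|S|}\,\Phi_\ell(\bar S)\le\kappa^{|S|}\cdot2c\,(3A)^{2|S|}=2c\,(9\kappa A^2)^{|S|}.\qquad∎$$

### 4.3 Completing the proofs of Theorems 7 and 4

**Proof of Theorem 7.** Constants in this proof depend only on $d$ and $K$. By Vizing's theorem, $E$ can be partitioned into $d+1$ matchings. Set
$$A_0=\kappa,\qquad A_{i+1}=9\kappa A_i^2,\qquad\eta=\epsilon/2^{d+2},\qquad r=\big\lceil C_0^{\,b}(n/\eta)^{2/m}\big\rceil .$$
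For a large enough constant $C_0$, condition (5) holds for each of $A_0,\dots,A_d$.

Start from the network of Lemma 6, and apply Lemma 9 to each matching in turn. The result is $(c,A)$-tame for the constants $c=2^{d+1}$ and $A=A_{d+1}$. Its value $Z$ satisfies
$$\|Z-P\|_1\le\sum_{i=0}^d2^i\eta\le\epsilon/2 .$$
After padding with zeros, every index set is $[R]$, where $R=3r\kappa^{2b}$.

Each $T_v$ now lies in the ball of radius $\kappa$ in a real space of dimension at most $2\kappa R^d$. Round it to a fixed $\zeta$-net of that ball, with $\zeta=\epsilon/(4cAn)$. Such a net exists with at most $(3\kappa/\zeta)^{2\kappa R^d}$ points. Expand the value $Z'$ of the rounded network by multilinearity. Then (2) and tameness give
$$\|Z'-Z\|_1\le\sum_{S\ne\emptyset}\zeta^{|S|}\Phi(S)\le c\big((1+\zeta A)^n-1\big)\le2c\zeta An=\epsilon/2 .$$
So $P$ is within $\epsilon$ in $\ell_1$ of a member of a fixed list, whose size has logarithm $O(nR^d\log(n/\epsilon))$. Substituting the value of $R$ proves the theorem. ∎

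**Proof of Theorem 4.** Let $\lambda=\log_2(n/\epsilon)$ and
$$m=\max\Big\{1,\Big\lfloor\frac{\log\lambda}{2\log(d+1)}\Big\rfloor\Big\}.$$
Then $b(m)\le(d+1)^m\le\max\{d+1,\sqrt\lambda\}$. The bound in Theorem 7 is therefore $n\,2^{O(\lambda/\log\lambda)}$. There are at most $(n+1)^{2dn}$ graphs of degree at most $d$, so the union of their covers satisfies the same bound. Apply Fact 5, with $\epsilon/4$ in place of $\epsilon$ throughout. ∎

Fact 5 does not require $P$ to belong to the class. The same learner therefore achieves error $3\,\mathrm{opt}+\epsilon$ for an arbitrary $P$, where $\mathrm{opt}$ is its distance from the class.

Theorem 7 gives more when balls grow slowly. If $H$ is a subgraph of $\mathbb Z^p$ for fixed $p$, the choice $m=\lceil\lambda^{1/(p+1)}\rceil$ gives $(n/\epsilon^2)\,2^{O(\lambda^{p/(p+1)})}$ samples.

## 5 An application: interventions on one variable

Fix a known graph, a vertex $j$ and a value $x\in[K]$. Let $P_x$ be the distribution obtained by replacing the measurement at $j$ with one that always returns $x$. Let $S$ be the c-component of $j$, and let $S^+$ consist of $S$ and its parents. Assume that $P>0$ and that no child of $j$ lies in $S$. The latter is the identifiability criterion of Tian and Pearl (2002).

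Write $y^x$ for $y$ with coordinate $j$ set to $x$. Let $D$ be the distribution obtained when $j$ is measured and recorded, but its children receive the value $x$. If $y\sim D$, then $y^x\sim P_x$. We say that the model has *overlap* $\Lambda$ if, pointwise,
$$P_x\le\Lambda P\qquad\text{and}\qquad D|_{S^+}\le\Lambda P|_{S^+},$$
where the bar denotes a marginal.

**Theorem 10 (Interventions).** *Fix $d$ and $K$. For quantum models of degree at most $d$ that satisfy these assumptions and have overlap $\Lambda$, the distribution $P_x$ can be learned to accuracy $\epsilon$ from*
$$\frac{\Lambda n}{\epsilon^2}\cdot\Big(\frac{\Lambda n}{\epsilon}\Big)^{O(1/\log\log(\Lambda n/\epsilon))}$$
*samples of $P$.*

**Proof.** We first learn $P$ in KL divergence. Take the $\delta$-cover from the proof of Theorem 4, and mix each member with the uniform distribution at weight $\delta$. Some member $F$ of the resulting list $\mathcal F$ has $d_{TV}(P,F)\le2\delta$ and $P/F\le K^n/\delta$. For $B\ge1$ and $0\le u\le B$ we have $u\ln u\le(u-1)_+(1+\ln B)$. Hence
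$$\mathrm{KL}(P\|F)\le2\delta\big(1+\ln(K^n/\delta)\big).$$
From $N$ samples, the progressive mixture estimator (Yang and Barron, 1999) returns a positive distribution $\hat P$ with
$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\min_{F\in\mathcal F}\mathrm{KL}(P\|F)+\frac{\ln|\mathcal F|}{N}.$$
Take $\delta$ to be a sufficiently large constant power of $\epsilon/(\Lambda n)$. The stated sample size then makes this expectation at most $\epsilon^2/(10\Lambda)$.

Number the vertices topologically. No edge of $H$ leaves $S$, so $Q_W=Q_{W\cap S}\,Q_{W\setminus S}$ for all $W$. Also $Q_{[v]}(y)=P(y_1,\dots,y_v)$. For $v\in S$ it follows that
$$P(y_v\mid y_{<v})=Q_{S\cap[v]}(y)/Q_{S\cap[v-1]}(y),$$
which depends only on coordinates in $S^+$. The analogous ratio formula holds for $v\notin S$, with $V\setminus S$ in place of $S$. Telescoping gives
$$D(y)=Q_S(y)\,Q_{V\setminus S}(y^x)=\prod_{v\in S}P(y_v\mid y_{S^+\cap[v-1]})\prod_{v\notin S}P(y_v\mid y^x_{<v}).\tag{8}$$

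Define $\hat D$ by using $\hat P$ in the last expression, and expand $\mathrm{KL}(D\|\hat D)$ by the chain rule. The terms with $v\in S$ are expectations of nonnegative functions of $y_{S^+}$. By overlap, they total at most $\Lambda\,\mathrm{KL}(P|_{S^+}\|\hat P|_{S^+})$. The other terms are expectations of nonnegative functions of $y^x\sim P_x$, and total at most $\Lambda\,\mathrm{KL}(P\|\hat P)$. So
$$\mathrm{KL}(D\|\hat D)\le2\Lambda\,\mathrm{KL}(P\|\hat P).$$
By the inequalities of Markov and Pinsker, $d_{TV}(D,\hat D)\le\epsilon$ with probability at least $9/10$. Output the law of $y^x$ under $\hat D$. ∎

Bhattacharyya et al. (2020) assume $P|_{S^+}\ge\alpha$. This gives overlap $1/\alpha$. Indeed, the second overlap condition is immediate. For the first, the product formula in (8) gives $Q_S(y)\ge P(y_{S^+})\ge\alpha$, so $P_x(y)\le Q_{V\setminus S}(y)\le P(y)/\alpha$.

Overlap can also be constant when $S$ is large. Suppose that $j$ has $q$ children, and that all measurement operators at $j$ and its children are at least $\alpha\,\mathrm{Id}$. Comparing each of these operators with the identity gives overlap $\alpha^{-(q+1)}$.

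## 6 Conclusion and open problems

For bounded degree, unlimited entanglement leaves the worst-case sample complexity of a causal network almost linear, whatever the sizes of its c-components. We end with three questions.

**Quantum networks of logarithmic degree?** Theorem 2(a) is polynomial up to degree $O((\log n)^{1/3})$. Can $K^{O(d^3)}$ be replaced by $K^{O(d)}$? This would extend the classical dichotomy to quantum causes.

**Entanglement among three or more variables?** Inequality (2) uses the fact that each index is shared by exactly two tensors. Do polynomially many samples suffice when each state is shared by a bounded number of vertices?

**Efficient algorithms?** Classical models on a path can encode noisy parities, so polynomial running time is likely to require further assumptions. Is a constant amount of noise at every vertex enough on a lattice?

## Appendix A: Proofs of Observation 1 and Theorem 3(a)

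Both proofs use the same argument. Suppose the sample space splits into $L$ blocks of mass $1/L$ each. Suppose also that on each block we may freely choose between two conditional distributions with disjoint supports. Make these choices independently and uniformly.

After at most $L/2$ samples, at least half of the blocks are unseen. Each unseen block contributes at least $1/L$ to the expected $\ell_1$ error, so the expected total variation error is at least $1/4$. A learner with accuracy $1/10$ has expected error at most $1/5$. It therefore needs more than $L/2$ samples.

**Proof of Observation 1.** Write $y_v=(a_v,c_v)\in\{0,1\}\times\{\pm1\}$. For $\sigma:\{0,1\}^n\to\{\pm1\}$, let
$$P_\sigma(a,c)=4^{-n}\Big(1+\sigma(a)\prod_vc_v\Big).$$
Every proper subset of the variables is uniformly distributed. Since $H$ is connected and there are no directed edges, every nontrivial d-separation statement of $G$ involves only a proper subset of the variables. So $P_\sigma$ satisfies all the implied independences. Use the $2^n$ values of $a$ as blocks. ∎

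**Proof of Theorem 3(a).** Some vertex $v$ has $d$ parents or $d$ neighbors. In the first case, make the parents independent and uniform. In the second, let each neighbor output a uniform element of $[K]$ that it shares with $v$. In either case $v$ can output an arbitrary $\{1,2\}$-valued function of these $d$ values. Make all other variables constant, and use the $K^d$ arguments of the function as blocks. ∎

## Appendix B: Proof of Theorem 3(b)

The construction combines two familiar devices. Shared signs hide all correlations except a parity, as in lower bounds for causal models such as that of Acharya et al. (2018). Shared guesses take the place of messages, as in the usual conversion of a communication protocol into a small correlation.

**Lemma 11.** *Let $H$ be a rooted tree with $t$ vertices and depth at most $h$. For every $0\le\eta\le2^{-th}$ and every $\sigma:\{0,1\}^t\to\{\pm1\}$, some classical model on $H$ has distribution*
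$$P(a,c)=4^{-t}\Big(1+\eta\,\sigma(a)\prod_vc_v\Big).$$

**Proof.** Let $V_v$ be the vertex set of the subtree rooted at $v$. The edge above a non-root vertex $v$ carries a uniform sign and an independent uniform string $g_v\in\{0,1\}^{V_v}$.

Vertex $v$ draws a uniform bit $a_v$. It forms a string $g_v'\in\{0,1\}^{V_v}$ from $a_v$ and the strings on the edges just below it. It then draws a sign $c_v$ whose mean is $\phi_v$ times the product of the signs on its edges. Here $\phi_v=\mathbf 1[g_v'=g_v]$ if $v$ is not the root, and $\phi_v=\beta\sigma(g_v')$ at the root, for some $\beta\in[0,1]$.

Condition on $a$. The product of the $c_v$ over a nonempty proper subset has mean zero, because some edge sign appears exactly once. In the full product all edge signs cancel. All the indicators equal one exactly when each $g_v$ is the restriction of $a$ to $V_v$. This event has probability $2^{-\sum_v\mathrm{depth}(v)}\ge2^{-th}$. We can therefore choose $\beta$ so that the full product has mean $\eta\sigma(a)$. These moments determine the distribution. ∎

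**Proof of Theorem 3(b).** Set
$$\lambda=\log_2(n/\epsilon),\qquad t=\Big\lfloor\frac{\lambda}{4\log_2\lambda}\Big\rfloor,\qquad q=\lfloor n/t\rfloor,\qquad\eta=\frac{40\epsilon}{\sqrt q}.$$
Since $\lambda\le2n$, we have $t\le n$ and $q\ge n/\lambda$. Let $H$ consist of $q$ balanced binary trees on $t$ vertices each, and make any leftover variables constant. Each tree has depth $h\le\log_2\lambda$. For large $n$,
$$\eta\le40\sqrt\lambda\,2^{-\lambda/2}\le2^{-\lambda/4}\le2^{-th}.$$
So Lemma 11 gives a model $P_\sigma$ for every $\sigma=(\sigma_1,\dots,\sigma_q)\in\{\pm1\}^{q2^t}$. By the Gilbert–Varshamov bound, there is a set $\mathcal W$ of at least $\max\{2,e^{q2^t/8}\}$ such vectors, any two of which differ in at least a quarter of their coordinates.

*Separation.* Fix distinct $\sigma,\sigma'\in\mathcal W$. Condition on the strings $a^1,\dots,a^q$ of the trees, which are uniform under both models. Let $J$ be the number of trees with $\sigma_i(a^i)\ne\sigma_i'(a^i)$, so that $\mathbb EJ\ge q/4$. On these trees the signs $\sigma_i(a^i)\prod_vc_v$ are independent. They have mean $\eta$ under $P_\sigma$ and mean $-\eta$ under $P_{\sigma'}$.

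Suppose $J\ge1$. Let $\xi$ be the sum of these signs, let $\theta=J^{-1/2}$, and let $u=\eta\sqrt J\le1/2$. Under $P_\sigma$,
$$\mathbb E\,e^{\mathrm i\theta\xi}=(\cos\theta+\mathrm i\eta\sin\theta)^J.$$
This number has modulus at least $(1-\theta^2/2)^J\ge1/2$. Its argument $J\arctan(\eta\tan\theta)$ lies in $[\pi u/4,\,2u]$. Hence $\mathbb E\sin(\theta\xi)\ge u/4$ under $P_\sigma$, and by symmetry it is at most $-u/4$ under $P_{\sigma'}$. The conditional total variation distance is thus at least $u/4$. Since $J\le q$,
$$d_{TV}(P_\sigma,P_{\sigma'})\ge\frac\eta4\,\mathbb E\sqrt J\ge\frac{\eta\,\mathbb EJ}{4\sqrt q}\ge\frac{\eta\sqrt q}{16}>2\epsilon .$$

*Information.* A learner with accuracy $\epsilon$ therefore identifies a uniformly random $\sigma\in\mathcal W$ with probability at least $9/10$. By Fano's inequality, the mutual information between $\sigma$ and the samples is at least
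$$0.9\ln|\mathcal W|-0.33\ge0.4\ln|\mathcal W|\ge q2^t/20 .$$
Each tree has KL divergence at most $\eta^2$ from the uniform distribution, so $N$ samples carry information at most $Nq\eta^2$. It follows that
$$N\ge\frac{2^t}{20\eta^2}=\Omega\Big(\frac{n\,2^t}{\lambda\,\epsilon^2}\Big)=\frac n{\epsilon^2}\,2^{\Omega(\lambda/\log\lambda)}.\qquad∎$$
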